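# A DIRECT PROOF OF THE SATO–AKAHIRA BOUNDS FOR THE MINIMAX RISK

Claude

*Autonomous unpublished manuscript*

The lower bounds of Sato and Akahira for the minimax risk under quadratic loss are deduced from the Cramér–Rao inequality by discarding a square and integrating the derivative of an arctangent. The proof of their main theorem needs no prior distribution. It keeps their hypotheses and constants, and in the one-sided case it covers more sample sizes.

## 1. Introduction

Sato and Akahira [13] studied the minimax risk $r_n^*$ when the reciprocal of the Fisher information is at least $v^*-k|\theta-\theta_0|^d$ near a point $\theta_0$. Their main result, Theorem 3.3, states that $nr_n^*/v^*>1-Cn^{-d/(d+2)}$, with an explicit constant and an explicit range of $n$. It rests on a bound for the Bayes risk under a cosine-squared prior, which they quote from Borovkov and Sakhanienko [2] and Brown and Gajek [3]. The usual route to such a bound today is the van Trees inequality; see Gill and Levit [8], Gassiat and Stoltz [6] and, for a recent refinement, Young [14]. One passes to a Bayes risk, integrates by parts, applies the Cauchy–Schwarz inequality, and then supplies the optimal prior and computes its information.

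Our aim is to prove the theorem without these steps, from classical ingredients. Reading the Cramér–Rao inequality as a differential inequality for the bias is the method of Hodges and Lehmann [9]. The closest earlier work is that of Brown and Low [4], who obtain minimax bounds from this differential inequality in its full nonlinear form (see also Low [12]). We keep only the part that is linear in the derivative. The resulting Riccati expression is familiar from admissibility proofs and from second-order asymptotics (Levit [11], Bickel [1], Ghosh and Sinha [7]), and integrating it by an arctangent is a standard device of Sturm theory (see Coddington and Levinson [5], Chapter 8). What we add is the observation that this one integration gives exactly the finite-sample bounds of [13].

Section 2 contains the integration and the fixed-sample bound of [13]. In Section 3 the asymptotic bounds, including the main theorem, follow by choosing an interval. The Cramér–Rao inequality is a hypothesis here, as it is in [13], and no other statistical result is used in the proofs. We do not treat the results of [13] on admissibility and non-sharpness (Theorems 2.2 and 2.3 there).

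## 2. A bound for a fixed sample size

Let $X_1,\dots,X_n$ be independent with common density $p_\theta$, where $\theta$ ranges over an interval $\Theta\subset\boldsymbol R$. For an estimator $T=T(X_1,\dots,X_n)$ write
$$R(\theta,T):=E_\theta[(T-\theta)^2],\qquad r_n^*:=\inf_T\sup_{\theta\in\Theta}R(\theta,T).$$
Let $V(\theta)$ be the reciprocal of the Fisher information of one observation. The value $V(\theta)=\infty$ is allowed, with $\infty\cdot0=0$. We use the following condition on an open interval $J\subset\Theta$.

(2a) $V$ is defined a.e. on $J$. For every bounded estimator $T$, the mean $E_\theta[T]$ is absolutely continuous on compact subintervals of $J$, and
$$\mathrm{Var}_\theta\,T\ge\frac{V(\theta)}{n}\Big\{\frac{d}{d\theta}E_\theta[T]\Big\}^2\qquad\text{for a.e. }\theta\in J.$$

This is the regularity assumed in (2f), (3b), (3e) and (3g) of [13].

THEOREM 2.1. *Let $J$ have length $\ell\le\infty$ and satisfy* (2a). *If $v$ is a real number with $V\ge v$ a.e. on $J$, then*
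$$nr_n^*\ge v-\frac{4\pi^2v^2}{n\ell^2}.\tag{2.1}$$

PROOF. Let $T$ be an estimator with maximum risk $r$, and put $w:=v/n$. We must show that $w-r\le(2\pi w/\ell)^2$, so we may suppose that $w-r=a^2$ with $a>0$. In particular, $w>0$.

Take $[\alpha,\beta]\subset J$ and truncate $T$ at $\alpha$ and $\beta$. The truncated estimator is bounded, and its risk on $[\alpha,\beta]$ is still at most $r$. By (2a), its bias $b$ satisfies, a.e. on $[\alpha,\beta]$,
$$r\ \ge\ b^2+w(1+b')^2\ \ge\ b^2+w+2wb'.\tag{2.2}$$
Thus $a^2+b^2\le-2wb'$. Since $b$ is absolutely continuous, it follows that
$$\beta-\alpha\ \le\int_\alpha^\beta\frac{-2wb'}{a^2+b^2}\,d\theta
=\frac{2w}{a}\Big\{\arctan\frac{b(\alpha)}a-\arctan\frac{b(\beta)}a\Big\}<\frac{2\pi w}{a}.$$
Letting $[\alpha,\beta]$ exhaust $J$ gives $a\le2\pi w/\ell$. □

COROLLARY 2.1 ([13], Theorem 2.1). *If* (2a) *holds on a half-line $(\theta_0,\infty)$, then $nr_n^*\ge\liminf_{\theta\to\infty}V(\theta)$.*

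PROOF. Every real $v$ below the lower limit is a lower bound for $V$ on some half-line. Apply (2.1) there, with $\ell=\infty$. □

REMARK. Another bound obtained without a prior is that of Kura and Ueda [10], which for a scalar parameter has the form $r^{-1/2}\le w^{-1/2}+2/\ell$. On a fixed interval its relative loss is of order $n^{-1/2}$. The main theorem requires the order $n^{-1}$ and the constant in (2.1).

EXAMPLE 2.1. Let the observations be $N(\theta,\sigma^2)$ with $\Theta=(-\delta,\delta)$. Then (2.1) reads
$$nr_n^*\ge\sigma^2-\frac{\pi^2\sigma^4}{n\delta^2}.$$
By Levit [11] and Bickel [1], the two sides differ by $o(1/n)$. So the constant $4\pi^2$ in (2.1) is the best possible, even though a square was discarded in (2.2).

## 3. Bounds for large samples

Let $v^*$ be the supremum of $V$ over the points where it is defined. Keeping the interval in (2.1) fixed gives the first-order bound.

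THEOREM 3.1 ([13], Theorem 3.2). *Let $-\infty\le\theta_0<\theta_1<\infty$. Suppose that* (2a) *holds on $(\theta_0,\theta_1)$ for every $n$, and that $V(\theta)\to v^*\le\infty$ as $\theta\downarrow\theta_0$. Then $\liminf_{n\to\infty}nr_n^*\ge v^*$.*

PROOF. For each real $v<v^*$, we have $V\ge v$ a.e. on a subinterval that does not depend on $n$. Apply (2.1) there, let $n\to\infty$, and then let $v\uparrow v^*$. □

For the main theorem we let the interval shrink with $n$. Fix $\theta_0\in\boldsymbol R$ and $\delta_0,d,k>0$. We treat two cases together:

(I) $J=(\theta_0-\delta_0,\theta_0+\delta_0)\subset\Theta$ and $\kappa=2$;

(II) $J=(\theta_0,\theta_0+\delta_0)\subset\Theta$ and $\kappa=8$.

The condition on the information is as follows.

(3a) $0<v^*<\infty$, and $V(\theta)\ge v^*-k|\theta-\theta_0|^d$ for a.e. $\theta\in J$.

THEOREM 3.2 ([13], Theorem 3.3). *In either case, suppose that* (2a) *and* (3a) *hold. If $n\ge\kappa(\pi v^*)^2\delta_0^{-d-2}(kd)^{-1}$, then*
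$$\frac{nr_n^*}{v^*}>1-C_\kappa\,n^{-d/(d+2)},\tag{3.1}$$
*where*
$$C_\kappa:=\Big(\frac{\kappa\pi^2}{d}\Big)^{d/(d+2)}k^{2/(d+2)}\Big(1+\frac d2\Big)(v^*)^{(d-2)/(d+2)}.$$

PROOF. Define $\delta>0$ by
$$\delta^{d+2}=\frac{\kappa(\pi v^*)^2}{kdn}.$$
The condition on $n$ says that $\delta\le\delta_0$. The interval $\{\theta\in J:|\theta-\theta_0|<\delta\}$ therefore has length $\ell=2\delta$ in case (I) and $\ell=\delta$ in case (II), so $\ell^2=8\delta^2/\kappa$ in both. On it, $V\ge v:=v^*-k\delta^d$ a.e. Hence
$$nr_n^*>v-\frac{4(\pi v^*)^2}{n\ell^2}=v-\frac{\kappa(\pi v^*)^2}{2n\delta^2}=v^*-\Big(1+\frac d2\Big)k\delta^d.$$
The strict inequality is trivial if $v\le0$, and follows from (2.1) if $0<v<v^*$. Dividing by $v^*$ and inserting the value of $\delta$ gives (3.1). □

REMARKS. (i) $C_2$ and $C_8$ are the constants $C$ and $D$ of [13]. For $d=2$, case (I) gives $nr_n^*/v^*>1-2\pi\sqrt{k/n}$ whenever $n\ge(\pi v^*)^2\delta_0^{-4}k^{-1}$. In case (II), the threshold for $n$ in [13] has $2^{d+3}$ in place of our $8$, so it is $2^d$ times as large.

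(ii) The one remaining lower bound of [13], Theorem 3.1 there, restates the quoted Bayes risk bound for sample size $n$. It is not needed above. Its hypotheses concern a Bayes estimator, so its proof involves the prior. For completeness we give the usual argument, in the manner of [3], and claim no simplification of it.

Centre the interval as $(-\delta,\delta)$, and put $\omega=\pi/\delta$, $c=\cos(\omega\theta/2)$ and $s=\sin(\omega\theta/2)$. Suppose that $V\ge v$ a.e. there, with $0<v<\infty$. Suppose also that the Bayes estimator for the prior density $c^2/\delta$ satisfies the Cramér–Rao inequality a.e., and that its bias $b$ extends to an absolutely continuous function on $[-\delta,\delta]$.

Let $w=v/n$ and $\rho=(1/w+\omega^2)^{-1}$. Since $wx^2\ge2\rho x-\rho^2/w$ for all real $x$, the risk $R$ of this estimator satisfies
$$R-\rho\ge b^2+2\rho b'+\rho^2\omega^2\qquad\text{a.e.}$$
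Multiply by $c^2$, integrate by parts and use $\int c^2=\int s^2$. This gives
$$\int_{-\delta}^\delta(R-\rho)c^2\,d\theta\ge\int_{-\delta}^\delta(bc+\rho\omega s)^2\,d\theta>0,$$
because the last integrand is continuous and is positive at $\delta$. The Bayes risk thus exceeds $\rho$, and so does $r_n^*$. That is,
$$\frac{nr_n^*}{v}>\Big(1+\frac{\pi^2v}{n\delta^2}\Big)^{-1}>1-\frac{\pi^2v}{n\delta^2}.$$

EXAMPLE 3.1. For Bernoulli trials with $\Theta=(1/2,3/5)$ we have $V(\theta)=1/4-(\theta-1/2)^2$. Case (II) applies with $\theta_0=1/2$, $\delta_0=1/10$, $v^*=1/4$, $d=2$ and $k=1$. It gives $4nr_n^*>1-4\pi/\sqrt n$ for $n\ge2500\pi^2$. The range in [13] is $n>10000\pi^2$.

## REFERENCES

[1] Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* **9**, 1301–1309.

[2] Borovkov, A. A. and Sakhanienko, A. U. (1980). On estimates of the expected quadratic risk. *Probab. Math. Statist.* **1**, 185–195. (In Russian.)

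[3] Brown, L. D. and Gajek, L. (1990). Information inequalities for the Bayes risk. *Ann. Statist.* **18**, 1578–1594.

[4] Brown, L. D. and Low, M. G. (1991). Information inequality bounds on the minimax risk (with an application to nonparametric regression). *Ann. Statist.* **19**, 329–337.

[5] Coddington, E. A. and Levinson, N. (1955). *Theory of Ordinary Differential Equations.* McGraw-Hill, New York.

[6] Gassiat, E. and Stoltz, G. (2024). The van Trees inequality in the spirit of Hájek and Le Cam. *Statist. Sci.* **39**, 644–653.

[7] Ghosh, J. K. and Sinha, B. K. (1981). A necessary and sufficient condition for second order admissibility with applications to Berkson's bioassay problem. *Ann. Statist.* **9**, 1334–1338.

[8] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

[9] Hodges, J. L. Jr. and Lehmann, E. L. (1951). Some applications of the Cramér–Rao inequality. *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 13–22.

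[10] Kura, N. and Ueda, M. (2020). Standard quantum limit and Heisenberg limit in function estimation. arXiv:1812.10081.

[11] Levit, B. Ya. (1980). On the second order asymptotically minimax estimates. *Teor. Veroyatnost. i Primenen.* **25**, 561–576. (In Russian.)

[12] Low, M. G. (2010). Chi-square lower bounds. *IMS Collections* **6**, 22–31.

[13] Sato, M. and Akahira, M. (1995). Information inequalities for the minimax risk. *J. Japan Statist. Soc.* **25**, 151–158.

[14] Young, E. H. (2026). The augmented van Trees inequality. arXiv:2603.04686.
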